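# Online Bilateral Trade With Few Disclosures: Don't Tell Who Said No

Claude

*Autonomous unpublished manuscript*

## Abstract

A broker who posts a single price and observes only whether a trade occurs suffers linear regret. Bacchiocchi et al. [2025] showed that the regret drops to $\tilde O(T^{2/3})$ if the broker is also told whenever a seller turns down a willing buyer. We ask what each such *disclosure* is worth. Consider independent valuations with bounded densities, in a market where the best fixed price gains at least $e^{-\Lambda}$ per round. We prove that, with at most $m$ disclosures, the optimal long-run approximation ratio against the best fixed price is
$$1+\Theta\Big(\big(\tfrac{\Lambda}{m+1}\big)^{1/2}+\big(\tfrac{\Lambda}{m+1}\big)^{1/3}\Big),$$
with absolute constants, for every $m\ge0$. In particular, one-bit feedback costs a factor $\Theta(\sqrt\Lambda)$. This factor is attained, with additive loss at most $1$, by posting random prices until a trade occurs and then keeping that price forever. Our lower bound also shows that regret $\tilde O(T^{2/3})$ requires $\tilde\Omega(T)$ disclosures.

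## 1 Introduction

Bilateral trade models a broker who mediates between a seller and a buyer, each holding a private valuation for one good. In general, no incentive-compatible and individually rational mechanism realizes all profitable trades without a subsidy [Myerson and Satterthwaite, 1983]. A common compromise is to post one price to both agents. Cesa-Bianchi et al. [2024] studied how to learn this price over $T$ rounds, comparing the broker's *gain from trade* with that of the best fixed price.

The outcome depends on the feedback. For independent valuations with bounded densities, observing both agents' answers gives regret of order $T^{2/3}$. Observing only whether the trade happened, known as *one-bit* feedback, gives linear regret. Bacchiocchi et al. [2025] introduced an *asynchronous* protocol between the two, in which the seller is approached only after the buyer accepts. They showed that it still allows regret $\tilde O(T^{2/3})$.

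Their protocol differs from one-bit feedback in a single event: the broker may learn that *a buyer accepted and the seller said no*. We call this event a disclosure. One of their motivations is that sellers guard their reputation, and a record of declined customers is what a driver or a host would most like to avoid. Their algorithm may create such a record in a constant fraction of the rounds. This suggests two questions:

*How much gain from trade is lost if refusals are never disclosed?*
*How many disclosures does it take to win it back?*

**Our Results.** Let $\mathrm{OPT}$ be the gain per round of the best fixed price, and consider the markets with $\mathrm{OPT}\ge e^{-\Lambda}$. Let $\alpha^\star$ be the best approximation ratio attainable as $T\to\infty$ with $m$ disclosures. Theorems 2 and 3 show that
$$\alpha^\star=1+\Theta\big(\rho^{1/2}+\rho^{1/3}\big),\qquad \rho:=\frac{\Lambda}{m+1}.\tag{1}$$
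The constants are absolute. Equivalently:

| Target ratio | Disclosures needed |
|---|---|
| $2\sqrt{4+\Lambda}$ | none |
| $\alpha\ge2$ | $m+1=\Theta(1+\Lambda/\alpha^2)$ |
| $1+\varepsilon$, with $\varepsilon\le1$ | $m+1=\Theta(\Lambda/\varepsilon^3)$ |

These counts depend neither on the horizon nor on the density bound, and they grow only logarithmically in $1/\mathrm{OPT}$. For ordinary regret, the minimax rate with $m\le T$ disclosures is $\tilde\Theta(T/(m+1)^{1/3})$ (Corollary 1). The rate of Bacchiocchi et al. [2025] is the endpoint $m=T$, and it needs almost that many disclosures.

For $m=0$, our algorithm has no parameters and needs no density assumption (Theorem 1). The lower bound holds even for a broker who knows the probability of trade at every price. Hence, in terms of the worst-case ratio and up to a constant factor:

*With one-bit feedback, nothing beats keeping the first random price that works.*

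### 1.1 Challenges and Techniques

Let $F(p)$ and $G(p)$ be the probabilities that the seller and the buyer accept price $p$. One-bit feedback reveals the product $q=FG$, but not its factors. Whenever $q(p)>0$, the expected gain from trade is
$$\mathrm g(p)=\int_p^1\frac{F(p)}{F(\lambda)}\,q(\lambda)\,d\lambda+\int_0^p\frac{G(p)}{G(\lambda)}\,q(\lambda)\,d\lambda.\tag{2}$$
Thus a price is good when it borders a stretch that carries much $q$-mass and on which $\ln F$ or $\ln G$ is nearly flat. The broker sees the mass for free, but must pay to see the flatness.

*Without disclosures*, we draw the price with density proportional to $q$. Averaging (2) then produces two quadratic forms in the positive definite kernel $e^{-|x-y|}$. Cauchy–Schwarz shows that this price earns an $\Omega(1/\Lambda)$ share of the first-best gain. It also shows that $\mathrm{OPT}$ is at most twice the geometric mean of the first-best gain and the gain of this price. Together, these give the square root.

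*With disclosures*, we wait for one buyer to accept a price $p$. This measures $\ln G(p)$ with constant noise and costs at most one disclosure, however small $G(p)$ is. A small budget is spent testing random stretches for flatness. A large budget is spent comparing $O(\Lambda/\varepsilon)$ prices, which a convexity argument lets us select using $q$ alone.

*For the lower bound*, we hide a flat stretch in a power-law market without changing $q$. The same family of instances gives both exponents in (1).

### 1.2 Related Works

The closest works are Bacchiocchi et al. [2025], whose protocol we ration, and Cesa-Bianchi et al. [2024]. The latter prove the one-bit impossibility using two instances with the same $q$. Our lower bound combines their idea with the hidden-bump construction of Kleinberg and Leighton [2003]. To our knowledge, the optimal ratio was not previously known even for $m=0$.

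Azar et al. [2022] study $\alpha$-regret for adversarial valuations, where a single price with partial feedback achieves no constant ratio. With two different prices, one bit suffices for sublinear regret [Cesa-Bianchi et al., 2024, Bernasconi et al., 2024, Chen et al., 2025]. We use a single price throughout. Ma et al. [2026] post random price pairs until the first trade in order to collect seed capital, and note that the wait has constant cost. We use the same observation, but our concern is the quality of the price found.

For *known* distributions, Colini-Baldeschi et al. [2017] show that a fixed price approximates the first best within $O(\log(2/r))$, where $r=\mathbb P[S\le B]$, and that this order is tight. Lin et al. [2026] find the exact factor in a different parametrization. Theorem 1 attains the former order without knowing the distributions.

Budgets on feedback appear in label-efficient prediction [Cesa-Bianchi et al., 2005]. We also borrow three tools: elimination by halving [Even-Dar et al., 2006, Karnin et al., 2013], exponentially smoothed waiting times [Huber, 2017], and the computation of the magnitude of an interval [Leinster and Willerton, 2013].

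## 2 Preliminaries

### 2.1 Bilateral Trade

The valuations $(S_t,B_t)\in[0,1]^2$ are i.i.d. copies of a pair $(S,B)$ with independent coordinates. Define
$$F(p)=\mathbb P[S\le p],\quad G(p)=\mathbb P[B\ge p],\quad q=FG,\quad \mathrm g(p)=\mathbb E\big[(B-S)\mathbb I\{S\le p\le B\}\big].$$
Let $\mathrm{OPT}=\sup_p\mathrm g(p)$, and let $\mathrm{FB}=\mathbb E[(B-S)^+]=\int_0^1q$ be the first-best gain. Clearly $\mathrm g(p)\le\min\{q(p),\mathrm{FB}\}$. By Fubini's theorem, as in Cesa-Bianchi et al. [2024, Lemma 1],
$$\mathrm g(p)=F(p)\int_p^1G(\lambda)\,d\lambda+G(p)\int_0^pF(\lambda)\,d\lambda,\tag{3}$$
which gives (2).

Fix $\Lambda\ge14$ and $L\ge3$. Let $\mathcal I(\Lambda,L)$ be the class of instances with $L$-Lipschitz cdfs and $\mathrm{OPT}\ge e^{-\Lambda}$. On this class, $\mathrm g'=F'\int_p^1G+G'\int_0^pF$ and $q'=F'G+FG'$ almost everywhere. Since $F'\ge0\ge G'$, both $\mathrm g$ and $q$ are $L$-Lipschitz. All constants in $O$, $\Omega$ and $\Theta$ are absolute, except in the upper bound of Corollary 1.

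### 2.2 Do Not Tell Who Said No: A Protocol With a Disclosure Budget

Each offer goes to the buyer first, and to the seller only if the buyer accepts. The learner sees the intermediate step only in rounds that it has declared *open*.

> **Online Protocol 1: Asynchronous trade with disclosures**
>
> For $t=1,\dots,T$:
> 1. The learner picks $P_t\in[0,1]$ and declares the round open or closed.
> 2. It observes $\mathbb I\{S_t\le P_t\le B_t\}$.
> 3. If the round is open, it also observes $\mathbb I\{P_t\le B_t\}$.
> 4. A *disclosure* occurs if the round is open, $P_t\le B_t$, and $S_t>P_t$.

A learner has *budget* $m$ if it causes at most $m$ disclosures almost surely. Keeping all rounds closed gives one-bit feedback. Opening all of them gives the protocol of Bacchiocchi et al. [2025].

**Regret.** For $\alpha\ge1$, the $\alpha$-regret is
$$R^\alpha_T=\frac{T\cdot\mathrm{OPT}}{\alpha}-\sum_{t=1}^T\mathbb E[\mathrm g(P_t)].$$
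We define $\alpha^\star$ as the infimum of the $\alpha$ for which learners with budget $m$ can guarantee $R_T^\alpha\le o(T)$ uniformly over $\mathcal I(\Lambda,L)$.

## 3 Algorithms

The algorithm for $m=0$ needs no preparation.

> **Algorithm 2: Keep the first price that trades**
>
> Post independent uniform prices in closed rounds until a trade occurs. Then post the price of that trade in all remaining rounds, keeping them closed.

### 3.1 Additional Notation

The other two algorithms share the following components.

**Scouting.** Given $0<\varepsilon\le\varepsilon_0:=10^{-4}$, set
$$\theta=\varepsilon e^{-\Lambda},\qquad K=\lceil L/\theta\rceil,\qquad H=\lceil(\varepsilon\theta)^{-2}\ln(2K/\varepsilon)\rceil.$$
Post each price $p_j=j/K$, $j\in[K]$, in $H$ closed rounds, and let $\hat q(p_j)$ be its frequency of trade. Retain the prices with $\hat q(p_j)\ge2\theta$.

Give each retained price a *cell* of length $\hat q(p_j)/K$. Place the cells side by side in increasing order of price, so that they partition an interval $[0,W]$. Let $\pi(u)$ be the price whose cell contains $u$, and write $F_u,G_u,q_u,\hat q_u$ for the values at $\pi(u)$. In these coordinates, the counterpart of (2) is
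$$v(u)=\int_0^W\kappa(u,w)\,dw,\qquad \kappa(u,w)=\begin{cases}F_u/F_w,&w\ge u,\\ G_u/G_w,&w<u.\end{cases}$$
Let $V=\max_uv(u)$. Define $\hat\kappa(u,w)=(\hat q_u/\hat q_w)(G_w/G_u)$ for $w\ge u$, and $\hat\kappa(u,w)=\kappa(u,w)$ for $w<u$.

**Probes.** To *probe* a price, post it in open rounds until the buyer accepts. If this takes $\tau$ rounds, return the sum of $\tau$ independent standard exponential variables. A probe causes at most one disclosure.

Every $\hat\kappa(u,w)$ has the form $a\,G(p)/G(p')$ with $a,p,p'$ known. Take one probe $X_0$ at $p'$ and three probes $X_1,X_2,X_3$ at $p$, and set
$$Y(u,w)=\frac{2aX_0}{X_1+X_2+X_3}.$$
Each use of $Y$ below takes four fresh probes.

**Halving.** The procedure $\mathrm{Halve}(k)$ receives a list of arms and pads it with repetitions to the next power of two. In stage $r=0,1,\dots$, it pulls each surviving arm $\lceil k(3/2)^r\rceil$ times and keeps the half with the largest averages in that stage. It returns the last survivor.

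**Dyadic arms.** Let $n$ be a power of two. The set $\mathcal A_n$ consists of the ordered pairs $(u,w)$ formed by the two endpoints of a dyadic subinterval of $[0,W]$ of length at least $W/n$. Thus $|\mathcal A_n|=4n-2$. The *score* of a pair is $s(u,w)=|u-w|\kappa(u,w)$, and a pull returns $\ln(|u-w|Y(u,w))$.

**Shortlist.** Scan, from left to right, the midpoints $u$ of the cells with $\hat q_u\ge e^{-\Lambda}/2$, and group them greedily. A group that starts at $a$ takes successive midpoints $u$ as long as
$$u-a\le\varepsilon W/\Lambda\qquad\text{and}\qquad|\ln(\hat q_u/\hat q_a)|\le4\varepsilon.\tag{4}$$
The first midpoint that violates (4) starts a new group. The shortlist $\mathcal C$ contains the first and last point of every group.

### 3.2 Algorithm Description

> **Algorithm 3: Small budget** (input $m\ge c_0:=48\cdot320^2$)
> 1. With probability $1/2$, run Algorithm 2 for the whole horizon. Otherwise continue.
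> 2. Scout with $\varepsilon=\varepsilon_0$.
> 3. Set $N=\min\{\lfloor m/c_0\rfloor,\lfloor\Lambda\rfloor\}$. Let $n$ be the least power of two with $n\ge\sqrt{N\Lambda}$.
> 4. Run $\mathrm{Halve}(320^2)$ on a uniformly random $N$-element subset of $\mathcal A_n$, obtaining $(u,w)$.
> 5. Post $\pi(u)$ in closed rounds from then on.

> **Algorithm 4: Large budget** (input $\varepsilon\le\varepsilon_0$)
> 1. Scout with $\varepsilon$. Set $k=\lceil\varepsilon^{-2}\rceil$. Let $n$ be the least power of two with $n\ge40(4+\Lambda)$.
> 2. Run $\mathrm{Halve}(k)$ on $\mathcal A_n$, obtaining $(u,w)$. Let $U$ be $80$ times the average of $k$ copies of $|u-w|Y(u,w)$. Set $\beta=(\ln2)/(2U)$.
> 3. Run $\mathrm{Halve}(k)$ on $\mathcal C$, obtaining $\hat u$. To pull $u\in\mathcal C$, draw $w$ from the density $\omega(w)=\frac\beta2e^{-\beta|w-u|}$. Return $Y(u,w)/\omega(w)$ if $w\in[0,W]$, and $0$ otherwise.
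> 4. Post $\pi(\hat u)$ in closed rounds from then on.

Step 2 of Algorithm 4 estimates $V$ within a constant factor, which tells Step 3 how far from $u$ to sample.

If scouting retains no price, the algorithms give up and post an arbitrary price in closed rounds. Algorithm 4 also gives up if $\mathcal C$ is empty or $|\mathcal C|>8\Lambda/\varepsilon$. We analyze the algorithms on an infinite sequence of rounds and truncate at $T$.

## 4 Regret Analysis

### 4.1 Analyze the Price of the First Trade

**Theorem 1.** *Let $S$ and $B$ be independent with $\mathrm{FB}>0$; no density assumption is needed. Set $q_{\max}=\sup q$ and $\mathrm{FT}=\mathrm{FB}^{-1}\int_0^1q\,\mathrm g$. Algorithm 2 gains at least $T\cdot\mathrm{FT}-1$ in expectation, and*
$$\mathrm{FB}\le\big(4+\ln(1/q_{\max})\big)\,\mathrm{FT},\qquad \mathrm{OPT}^2\le4\,\mathrm{FB}\cdot\mathrm{FT}.$$
*In particular, $R^\alpha_T\le1$ for $\alpha=2\sqrt{4+\ln(1/q_{\max})}$.*

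*Proof.* The time of the first trade is geometric with mean $1/\mathrm{FB}$. The price of that trade is independent of its time, and has law $\nu(dp)=q(p)\,dp/\mathrm{FB}$. The expected gain is therefore at least $(T-1/\mathrm{FB})\,\mathrm{FT}\ge T\cdot\mathrm{FT}-1$.

For finite measures on $\mathbb R$, put $\langle\mu,\sigma\rangle=\iint e^{-|x-y|}\mu(dx)\sigma(dy)$. The kernel has a positive Fourier transform, so this form satisfies Cauchy–Schwarz. Let $\mu_F$ and $\mu_G$ be the laws of $\ln F(P)$ and $\ln G(P)$ for $P\sim\nu$. Set $E_F=\langle\mu_F,\mu_F\rangle$ and $E_G=\langle\mu_G,\mu_G\rangle$. The functions $F,G$ are monotone and $\nu$ has no atoms, so integrating (2) against $\nu$ gives
$$\mathrm{FT}/\mathrm{FB}=(E_F+E_G)/2.$$

For any $p$ with $q(p)>0$, equation (2) also gives
$$\frac{\mathrm g(p)}{\mathrm{FB}}\le\langle\delta_{\ln F(p)},\mu_F\rangle+\langle\delta_{\ln G(p)},\mu_G\rangle\le\sqrt{E_F}+\sqrt{E_G}\le2\sqrt{\frac{\mathrm{FT}}{\mathrm{FB}}}.$$
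Since $\mathrm g(p)=0$ when $q(p)=0$, the second inequality of the theorem follows.

For the first, let $a\ge0$ and $\sigma=\frac12(\delta_{-a}+\delta_0+\mathrm{Leb}_{[-a,0]})$. Direct integration shows that $\int e^{-|x-y|}\sigma(dy)=1$ for all $x\in[-a,0]$. Hence $\langle\sigma,\sigma\rangle=1+a/2$, and every probability measure $\mu$ satisfies
$$\mu([-a,0])\le\langle\mu,\sigma\rangle\le\sqrt{(1+a/2)\langle\mu,\mu\rangle}.$$
Fix $p$ with $q(p)>0$, and set $a=\ln(1/F(p))$ and $b=\ln(1/G(p))$. Then
$$1=\nu([p,1])+\nu([0,p])\le\mu_F([-a,0])+\mu_G([-b,0])\le\sqrt{\big(2+\tfrac{a+b}2\big)(E_F+E_G)}.$$
Thus $\mathrm{FB}\le(4+\ln(1/q(p)))\,\mathrm{FT}$. Let $q(p)\to q_{\max}$. ∎

On $\mathcal I(\Lambda,L)$ we have $q_{\max}\ge\mathrm{OPT}\ge e^{-\Lambda}$, and hence
$$\mathrm{FB}\le(4+\Lambda)\,\mathrm{FT}\le(4+\Lambda)\,\mathrm{OPT}.\tag{5}$$
To compare with Colini-Baldeschi et al. [2017], let $r=\mathbb P[S\le B]$ and $p=\inf\{x:F(x)\ge r/2\}$. Then $r\le\mathbb P[S<p]+G(p)\le r/2+G(p)$. So $q_{\max}\ge r^2/4$, and $\mathrm{FB}\le(4+2\ln(2/r))\,\mathrm{FT}$.

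### 4.2 Define a Clean Event

In the rest of this section the instance belongs to $\mathcal I(\Lambda,L)$. All lemmas are proved in the Appendix. The clean event is
$$\mathcal E=\big\{|\hat q(p_j)-q(p_j)|\le\varepsilon\theta\ \text{ for all }j\in[K]\big\}.$$

**Lemma 1.** *We have $\mathbb P[\mathcal E]\ge1-\varepsilon$. On $\mathcal E$, the following hold.*

*(a) For all $u$, $q_u\ge\theta$ and $|\hat q_u/q_u-1|\le\varepsilon$. Hence $|\hat\kappa/\kappa-1|\le3\varepsilon$ and $|\ln(\hat\kappa/\kappa)|\le3\varepsilon$.*

*(b) For all $u$, $|v(u)-\mathrm g(\pi(u))|\le6\varepsilon\,\mathrm{OPT}$.*

*(c) Some cell midpoint $u^\star$ has $\hat q_{u^\star}\ge e^{-\Lambda}/2$ and $v(u^\star)\ge(1-7\varepsilon)\mathrm{OPT}$.*

*(d) $\mathrm{OPT}/2\le V\le2\,\mathrm{OPT}$ and $W\le2\,\mathrm{FB}$.*

The next two lemmas control the noise that remains after scouting.

**Lemma 2.** *On $\mathcal E$, conditionally on the past, $Y(u,w)=\hat\kappa(u,w)Z$, where $Z$ has a fixed law with $\mathbb EZ=1$, $\mathbb EZ^2=4$ and $\operatorname{Var}(\ln Z)\le4$.*

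**Lemma 3.** *Consider $N$ arms whose pulls are independent, with means $\mu_i$ and variances at most $\sigma^2$. Then $\mathrm{Halve}(k)$ makes at most $12kN$ pulls, and its output $I$ satisfies $\mathbb E[\max_i\mu_i-\mu_I]\le40\sigma/\sqrt k$.*

### 4.3 Narrow the Search

The dyadic arms capture $V$ within a constant factor, and the shortlist captures it almost exactly.

**Lemma 4.** *On $\mathcal E$, let $M_n$ be the largest score in $\mathcal A_n$. For all $u,w\in[0,W]$,*
$$v(u)\ge s(u,w),\qquad\kappa(u,w)\le2\cdot2^{-|u-w|/(2V)},\qquad V\le\max\{20M_n,\,5W/n\}.$$

**Lemma 5.** *On $\mathcal E$, $1\le|\mathcal C|\le8\Lambda/\varepsilon$ and $\max_{u\in\mathcal C}v(u)\ge(1-O(\varepsilon))\mathrm{OPT}$.*

### 4.4 Bound the Regret

Say that a learner *secures* a value $x$ if its expected gain is at least $Tx-D$ for all $T$. Here $D$ must be bounded by a fixed polynomial in $e^\Lambda$, $L$ and the learner's budget.

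**Lemma 6.** *Algorithm 3 has budget $m$ and secures $\Omega(\min\{1,\sqrt{m/\Lambda}\})\,\mathrm{OPT}$.*

The proof splits into two cases. If $\mathrm{OPT}=O(\mathrm{FB}/n)$, the first-trade price earns an $\Omega(n/\Lambda)$ share of $\mathrm{OPT}$. Otherwise some dyadic arm earns a constant share, and it is sampled with probability $\Omega(N/n)$. The choice of $n$ balances the two.

**Lemma 7.** *There are absolute constants $C_1,C_2$ such that Algorithm 4 makes at most $C_1\Lambda/\varepsilon^3$ probes and secures $(1-C_2\varepsilon)\,\mathrm{OPT}$.*

**Theorem 2.** *For every $m\ge0$, some learner with budget $m$ has $R_T^\alpha\le\operatorname{poly}(e^\Lambda,L,m+1)$ for all $T$ and all instances in $\mathcal I(\Lambda,L)$, with $\alpha=1+O(\rho^{1/2}+\rho^{1/3})$.*

*Proof.* If $m<c_0$, Theorem 1 gives $\alpha=2\sqrt{4+\Lambda}=O(\sqrt\rho)$. Otherwise, set $\varepsilon=(C_1\Lambda/m)^{1/3}$. If $\varepsilon\le\min\{\varepsilon_0,1/(2C_2)\}$, Lemma 7 gives $\alpha=1+2C_2\varepsilon=1+O(\rho^{1/3})$. In the remaining case $m=O(\Lambda)$, and Lemma 6 gives $\alpha=O(\sqrt\rho)$. ∎

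## 5 Lower Bound

### 5.1 Hide a Flat Stretch

Set $\ell=\Lambda/12\ge1$. For $z\in[0,3]$, define
$$x_0(z)=\min\{z,1\},\qquad y_0(z)=\begin{cases}e^{2\ell},&0\le z\le e^{-\ell},\\ z^{-2},&e^{-\ell}\le z\le1,\\ (3-z)/2,&1\le z\le3.\end{cases}$$
Fix an integer $n\ge1$ and let $h=\ell/(2n)$. For $k\in[n]$, put $z_k=e^{-(2k-1)h}$. The *windows* $I_k=(z_ke^{-h},z_ke^h)$ are disjoint subsets of $[e^{-\ell},1]$. Define
$$\psi_k(z)=\big(h-|\ln(z/z_k)|\big)^+,\qquad x_k=x_0e^{\psi_k},\qquad y_k=y_0e^{-\psi_k}.$$

Let $\eta=e^{-3\ell}/9$, and identify $z\in[0,3]$ with the price $p=(3+z)/9\in[1/3,2/3]$. On this range, instance $k\in\{0,\dots,n\}$ has
$$F_k(p)=\eta\,x_k(z),\qquad G_k(p)=\eta\,y_k(z).$$
On $[0,1/3]$, let $F_k=0$ and let $G_k$ be affine with $G_k(0)=1$. On $[2/3,1]$, let $G_k=0$ and let $F_k$ be affine with $F_k(1)=1$.

All these instances have the same curve $q$. By (3), their gain from trade is zero outside $[1/3,2/3]$. Inside, it equals $\eta^2\gamma_k(z)/9$, where
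$$\gamma_k(z)=x_k(z)\int_z^3y_k+y_k(z)\int_0^zx_k.$$

**Lemma 8.** *Instances $0,\dots,n$ belong to $\mathcal I(\Lambda,3)$. For $k\in[n]$,*
$$\gamma_k(z_k)\ge\tfrac32+\tfrac h2,\qquad\gamma_k(z)\le\tfrac32+\min\{h^2,\tfrac12\}\quad\text{for all }z\notin I_k.$$

### 5.2 Charge Information to Disclosures

Fix $T$ and a learner whose expected number of disclosures on instance $0$ is at most $m$. Let $w_k$ be the expected fraction of rounds in which it posts a price in $I_k$ on instance $k$.

**Lemma 9.** *We have $\min_kw_k\le(m+1)/n$. If $h\le1/8$, then also $\min_kw_k\le1/n+h\sqrt{m/n}$.*

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $T$ and every learner that causes at most $m$ disclosures in expectation, some instance in $\mathcal I(\Lambda,3)$ satisfies*
$$\sum_{t=1}^T\mathbb E[\mathrm g(P_t)]\le\frac{T\cdot\mathrm{OPT}}{1+c(\rho^{1/2}+\rho^{1/3})}.$$

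*Proof.* Let $k$ minimize $w_k$. Let $\phi$ be the learner's expected gain on instance $k$, divided by $T\cdot\mathrm{OPT}$. By Lemma 8,
$$\phi\le w_k+(1-w_k)\,\frac{3+\min\{2h^2,1\}}{3+h}.$$

*Case $\rho\ge120^2$.* Take $n=\lceil\sqrt{\ell(m+1)}\rceil$. The first bound of Lemma 9 gives
$$\phi\le\frac{m+1}n+\frac4h=\frac{m+1}n+\frac{8n}\ell\le17\sqrt{\frac{m+1}\ell}\le\frac{60}{\sqrt\rho}.$$
Hence $1/\phi\ge1+\sqrt\rho/120$, which suffices because $\rho\ge1$.

*Case $\rho<120^2$.* Take $n=\lceil\max\{4\ell,(4\ell^2(m+1))^{1/3}\}\rceil$. Then $n\ge4$, $h\le1/8$, and $h^2m/n=\ell^2m/(4n^3)\le1/16$. The second bound of Lemma 9 gives $w_k\le1/2$, so
$$\phi\le1-\frac12\cdot\frac{h-2h^2}{3+h}\le1-\frac h{10}.$$
Finally, $h=\Omega(\min\{1,\rho^{1/3}\})$. This is $\Omega(\rho^{1/2}+\rho^{1/3})$ because $\rho$ is bounded. ∎

Theorems 2 and 3 prove (1). Our algorithms approach the seller in at most $m$ open rounds. Therefore (1) also holds under the stricter rule that charges every such approach, whatever the seller answers.

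**Corollary 1.** *Fix $L\ge3$ and let $0\le m\le T$. Over independent valuations with $L$-Lipschitz cdfs, the minimax regret $R_T^1$ with budget $m$ is $\tilde\Theta(T/(m+1)^{1/3})$.*

*Proof.* Theorem 3 with $\Lambda=14$ gives the lower bound $\Omega(T/(m+1)^{1/3})$. The upper bound is trivial for $m=0$. For $m\ge1$, Bacchiocchi et al. [2025, Theorem 1] achieve regret $\tilde O(m^{2/3})$ over $m$ open rounds on this class. Run their algorithm, then commit to one of its $m$ prices chosen uniformly at random. The expected regret is $(T/m)\,\tilde O(m^{2/3})$. ∎

## 6 Conclusions, Limitations, and Future Research

We determined, up to absolute constants, the value of the information that separates asynchronous feedback from one-bit feedback. Withholding it costs a factor of order $\sqrt{\log(1/\mathrm{OPT})}$ in the worst case. Logarithmically many disclosures reduce this factor to a constant, while optimal regret needs almost linearly many.

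Algorithms 3 and 4 use knowledge of $\Lambda$ and $L$, and we have not optimized their constants or their additive terms. The leading constant in (1) remains open, even for $m=0$. It would also be interesting to find the corresponding trade-off for deals among more than two parties, where a disclosure names the first party to refuse.

## Appendix: Omitted Proofs

**Proof of Lemma 1.** Hoeffding's inequality and a union bound give $\mathbb P[\mathcal E^c]\le2Ke^{-2H\varepsilon^2\theta^2}\le\varepsilon$. Assume $\mathcal E$. Retained prices have $q\ge\theta$, and the other grid prices have $q\le3\theta$. Part (a) follows, since $\hat\kappa/\kappa$ lies between $\frac{1-\varepsilon}{1+\varepsilon}$ and $\frac{1+\varepsilon}{1-\varepsilon}$. Below we use $L/K\le\theta\le\varepsilon\,\mathrm{OPT}$.

For (b), let $p=\pi(u)$ and $\varphi(\lambda)=F(\min\{p,\lambda\})\,G(\max\{p,\lambda\})$. This function is $L$-Lipschitz, is at most $q(\lambda)$, and integrates to $\mathrm g(p)$ by (3). Therefore
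$$\Sigma:=\frac1K\sum_{j\text{ retained}}\varphi(p_j)\in[\mathrm g(p)-4\theta,\ \mathrm g(p)+\theta].$$
For $w$ in the cell of $p_j$ we have $\varphi(p_j)=q(p_j)\kappa(u,w)$, so $|v(u)-\Sigma|\le\varepsilon\Sigma$. Hence
$$|v(u)-\mathrm g(p)|\le4\theta+\varepsilon(\mathrm{OPT}+\theta)\le6\varepsilon\,\mathrm{OPT}.$$

For (c), since $\mathrm g$ is $L$-Lipschitz, some grid price has $q(p_j)\ge\mathrm g(p_j)\ge(1-\varepsilon)\mathrm{OPT}$. Then $\hat q(p_j)\ge e^{-\Lambda}/2\ge2\theta$, so this price is retained. Apply (b) to the midpoint of its cell.

For (d), the bounds on $V$ follow from (b) and (c). Since $q$ is $L$-Lipschitz, $W\le(1+\varepsilon)(\mathrm{FB}+\theta)\le2\,\mathrm{FB}$. ∎

**Proof of Lemma 2.** The length of a probe at $p$ is geometric with parameter $G(p)>0$, so its output is exponential with rate $G(p)$. Thus $Z=2E_0/\Gamma$, where $E_0$ is standard exponential and $\Gamma$ is an independent $\mathrm{Gamma}(3,1)$ variable. From $\mathbb E\Gamma^{-1}=\mathbb E\Gamma^{-2}=1/2$ we get $\mathbb EZ=1$ and $\mathbb EZ^2=4$. Finally, $\operatorname{Var}(\ln E_0)=\pi^2/6$ and $\operatorname{Var}(\ln\Gamma)=\pi^2/6-5/4$, whose sum is less than $4$. ∎

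**Proof of Lemma 3.** The padded list has fewer than $2N$ arms. The number of pulls is therefore at most
$$2N\sum_{r\ge0}2^{-r}\big(k(3/2)^r+1\big)=2N(4k+2)\le12kN.$$

Condition on the survivors at the start of stage $r$, and let $k_r=\lceil k(3/2)^r\rceil$. Suppose the best surviving mean drops by more than $t$ in this stage. Then either the best arm is underestimated by at least $t/2$, or at least half of the arms are overestimated by at least $t/2$.

By Chebyshev's inequality, a given arm deviates by $t/2$ with probability at most $4\sigma^2/(k_rt^2)$. By Markov's inequality, half of the arms do so with at most twice that probability. The expected drop is thus at most
$$\int_0^\infty\min\Big\{1,\frac{12\sigma^2}{k_rt^2}\Big\}\,dt\le\frac{7\sigma}{\sqrt{k_r}}.$$
Summing over $r$ gives at most $7\sigma k^{-1/2}/(1-\sqrt{2/3})\le40\sigma/\sqrt k$. ∎

**Proof of Lemma 4.** We have $\kappa\le1$, and $\kappa(u,w)=\kappa(u,x)\kappa(x,w)$ whenever $x$ lies between $u$ and $w$. In particular $\kappa(u,x)\ge\kappa(u,w)$ for such $x$, which gives $v(u)\ge s(u,w)$.

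It follows that $\kappa(u,w)\le1/2$ whenever $|u-w|=2V$. Multiplying along consecutive steps of length $2V$ gives $\kappa(u,w)\le2^{-\lfloor|u-w|/(2V)\rfloor}$ in general. This proves the second claim.

For the third claim, if $W<2M_n$ then $V\le W<2M_n$. Otherwise, let $d$ be the least dyadic length with $d\ge\max\{2M_n,W/n\}$. Then $d\le\max\{4M_n,W/n\}$. Partition $[0,W]$ into dyadic intervals of length $d$. Across each of them, in either direction, $\kappa\le M_n/d\le1/2$. So $\kappa(u,w)\le2^{-i}$ if $i$ whole intervals separate $u$ from $w$. Therefore
$$v(u)\le d+2d\sum_{i\ge0}2^{-i}=5d.\qquad∎$$

**Proof of Lemma 5.** The shortlist is nonempty by Lemma 1(c). The first condition in (4) can start a new group at most $\Lambda/\varepsilon$ times.

Suppose the second condition fails at $u$, for a group that started at $a$. By Lemma 1(a) and monotonicity,
$$\ln\frac{F_u}{G_u}-\ln\frac{F_a}{G_a}\ge\Big|\ln\frac{q_u}{q_a}\Big|>\varepsilon.$$
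All scanned points have $q_u\ge e^{-\Lambda-1}$. So the nondecreasing quantity $\ln(F_u/G_u)$ stays in $[-\Lambda-1,\Lambda+1]$. The number of groups is thus at most $1+\Lambda/\varepsilon+2(\Lambda+1)/\varepsilon\le4\Lambda/\varepsilon$, which bounds $|\mathcal C|$.

Let $a$ and $b$ be the first and last points of the group containing $u^\star$. Set
$$A=\int_b^W\frac{dw}{F_w},\qquad A'=\int_0^a\frac{dw}{G_w},\qquad q_-=\min\{q_a,q_b\},\qquad\Phi(x)=Ax+\frac{q_-A'}x.$$
For every $u\in[a,b]$,
$$AF_u+A'G_u\le v(u)\le AF_u+A'G_u+(b-a).$$
Since $G_u=q_u/F_u$, we obtain $v(a)\ge\Phi(F_a)$ and $v(b)\ge\Phi(F_b)$. By (4) and Lemma 1(a), $q_{u^\star}\le e^{11\varepsilon}q_-$. The function $\Phi$ is convex and $F_a\le F_{u^\star}\le F_b$, so
$$v(u^\star)\le e^{11\varepsilon}\Phi(F_{u^\star})+\frac{\varepsilon W}\Lambda\le e^{11\varepsilon}\max\{v(a),v(b)\}+\frac{\varepsilon W}\Lambda.$$
By Lemma 1(d) and (5), $W/\Lambda=O(\mathrm{OPT})$. Lemma 1(c) completes the proof. ∎

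The proofs of Lemmas 6 and 7 use two observations.

**(O1)** On $\mathcal E$, run $\mathrm{Halve}(k)$ on any list of dyadic arms. With probability at least $1-160/\sqrt k$, the winner has at least half the best score in the list.

Indeed, by Lemma 2, a pull has variance at most $4$, and its mean is $\ln(|u-w|\hat\kappa(u,w))$ plus a constant common to all arms. By Lemma 3 and Markov's inequality, the winner's mean is within $1/2$ of the best mean with the stated probability. By Lemma 1(a), the ratio of the scores is then at least $e^{-1/2-6\varepsilon}\ge1/2$.

**(O2)** A learner that scouts, makes at most $m$ probes, and commits to a price $\hat P$ gains at least
$$T\,\mathbb E[\mathbb I_{\mathcal E}\,\mathrm g(\hat P)]-KH-m/\theta$$
in expectation. Indeed, on $\mathcal E$ each probe lasts at most $1/\theta$ rounds in expectation, and $0\le\mathrm g\le1$. For our choices of $\varepsilon$, the subtracted terms are polynomial in $e^\Lambda$, $L$ and the budget. So the learner secures $\mathbb E[\mathbb I_{\mathcal E}\,\mathrm g(\hat P)]$.

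**Proof of Lemma 6.** By Lemma 3, the number of probes is at most $4\cdot12\cdot320^2N\le m$. Also, $N\le n\le|\mathcal A_n|$ and $n=\Theta(\sqrt{N\Lambda})$.

Suppose first that $\mathrm{OPT}\le20\,\mathrm{FB}/n$. By Theorem 1 and (5), the branch that runs Algorithm 2 secures
$$\frac{\mathrm{FT}}2\ge\frac{n\,\mathrm{OPT}}{40(4+\Lambda)}=\Omega\big(\sqrt{N/\Lambda}\big)\,\mathrm{OPT}.$$

Suppose instead that $\mathrm{OPT}>20\,\mathrm{FB}/n$, and consider the other branch. On $\mathcal E$, Lemma 1(d) gives $V>5W/n$. Lemma 4 then gives $M_n\ge V/20\ge\mathrm{OPT}/40$.

An arm of score $M_n$ is sampled with probability at least $N/(4n)$. Given this, (O1) shows that the winner $(u,w)$ has score at least $\mathrm{OPT}/80$ with probability at least $1/2$. In that case Lemmas 4 and 1(b) give
$$\mathrm g(\pi(u))\ge(1/80-6\varepsilon_0)\,\mathrm{OPT}\ge\mathrm{OPT}/100.$$
Since $\mathrm g\ge0$, (O2) shows that this branch secures
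$$\frac{1-\varepsilon_0}2\cdot\frac N{8n}\cdot\frac{\mathrm{OPT}}{100}=\Omega\big(\sqrt{N/\Lambda}\big)\,\mathrm{OPT}.$$
Finally, $N=\Theta(\min\{m,\Lambda\})$. ∎

**Proof of Lemma 7.** By Lemma 3, Step 2 makes $O(\Lambda/\varepsilon^2)$ probes and Step 3 makes $O(\Lambda/\varepsilon^3)$. The give-up rule ensures this also outside $\mathcal E$. From now on, condition on scouting data in $\mathcal E$.

By Lemma 1(d) and (5), $5W/n\le\mathrm{OPT}/4<V$, so Lemma 4 gives $M_n\ge V/20$. By (O1), with probability at least $1-160\varepsilon$, the winner of Step 2 has a score $s\in[V/40,V]$.

By Lemma 2 and Chebyshev's inequality, the average computed in Step 2 has relative error at most $1/3$, except with probability $27/k$. By Lemma 1(a), it then lies in $[s/2,2s]$. Thus, with probability $1-O(\varepsilon)$,
$$V\le U\le160V.$$
Condition also on such a value of $U$.

In Step 3, a pull of $u$ has mean $\int_0^W\hat\kappa(u,w)\,dw$, which is within $3\varepsilon V$ of $v(u)$. Since $U\ge V$, Lemma 4 gives
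$$\kappa(u,w)\le2e^{-\beta|u-w|}=\frac4\beta\,\omega(w).$$
The second moment of a pull is therefore
$$\int_0^W\frac{4\hat\kappa(u,w)^2}{\omega(w)}\,dw\le\frac{16(1+3\varepsilon)^2}\beta\,v(u)=O(V^2).$$
Lemma 3 yields $\mathbb E[v(\hat u)]\ge\max_{\mathcal C}v-O(\varepsilon V)$. By Lemmas 5 and 1, $\mathbb E[\mathrm g(\pi(\hat u))]\ge(1-O(\varepsilon))\mathrm{OPT}$. Removing the two conditionings loses another factor $1-O(\varepsilon)$, and (O2) completes the proof. ∎

**Proof of Lemma 8.** The derivative of $\ln x_k$ with respect to $\ln z$ is $2$ on $(z_ke^{-h},z_k)$ and $0$ on $(z_k,z_ke^h)$. For $\ln y_k$, the corresponding values are $-3$ and $-1$. So $x_k$ is nondecreasing, $y_k$ is nonincreasing, and both are continuous.

We have $x_k\le1$ and $y_k\le e^{2\ell}$, and the windows lie in $[e^{-\ell},1]$. Hence both functions are $3e^{3\ell}$-Lipschitz. So $F_k$ and $G_k$ are $3$-Lipschitz on $[1/3,2/3]$, and the affine pieces have slope at most $3$ in absolute value. Moreover $\gamma_k(1)\ge1$, so $\mathrm{OPT}\ge e^{-6\ell}/729\ge e^{-\Lambda}$ because $\Lambda\ge14$. The same holds for $k=0$.

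For $z\in[e^{-\ell},1]$ we have $\int_z^3y_0=1/z$ and $\int_0^zx_0=z^2/2$, so $\gamma_0(z)=3/2$. The identity $\gamma_0'=x_0'\int_z^3y_0+y_0'\int_0^zx_0$ shows that $\gamma_0$ is nondecreasing before this interval and nonincreasing after it. Hence $\gamma_0\le3/2$ everywhere.

Inside the window, write $z=z_kt$. The pair $(x_k/z_k,\ z_k^2y_k)$ equals $(e^ht^2,\ e^{-h}t^{-3})$ for $t\in[e^{-h},1]$, and $(e^h,\ e^{-h}t^{-1})$ for $t\in[1,e^h]$. Integrating gives
$$\gamma_k(z_k)=(1+h)+\Big(\frac13+\frac{e^{-3h}}6\Big)\ge\frac32+\frac h2$$
and
$$\gamma_k(z_ke^h)=\frac32+d(h),\qquad d(h):=\frac12-\frac23e^{-h}+\frac16e^{-4h}.$$
We have $d\le1/2$. Also $d(0)=d'(0)=0$ and $d''\le2$, so $d(h)\le h^2$.

To the left of $I_k$, $\gamma_k\le\gamma_0$ because $y_k\le y_0$. To its right,
$$\gamma_k(z)-\gamma_0(z)=y_0(z)\int_{I_k}(x_k-x_0).$$
This difference is nonincreasing in $z$, and so it is at most $d(h)$. ∎

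**Proof of Lemma 9.** Let $\mathbb P_k$ be the law of the transcript on instance $k$. Let $m_k$ be the expected number of disclosures at prices in $I_k$ on instance $0$. The windows are disjoint, so $\sum_km_k\le m$ and
$$\min_kw_k\le\frac1n+\frac1n\sum_{k=1}^n\mathrm{TV}(\mathbb P_0,\mathbb P_k).\tag{6}$$

At any price, a closed round has the same feedback law on all instances. An open round ends in a trade, a disclosure, or a refusal by the buyer, with probabilities
$$\big(q,\ G_k-q,\ 1-G_k\big).$$
Here $q\le G_k\le G_0$, and $G_k=G_0$ outside $I_k$.

*First bound.* Couple the runs on instances $0$ and $k$ by using the same internal randomness and the same uniform variable $\xi_t$ in each round. A trade occurs if $\xi_t<q(P_t)$. The buyer accepts on instance $i$ if $\xi_t<G_i(P_t)$.

The two transcripts can first differ only in an open round with $G_k(P_t)\le\xi_t<G_0(P_t)$. On instance $0$, such a round is a disclosure at a price in $I_k$. Thus $\mathrm{TV}(\mathbb P_0,\mathbb P_k)\le m_k$, and (6) gives the first bound.

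*Second bound.* Let $h\le1/8$, and consider an open round at a price in $I_k$. There $F_0,G_0\le1/9$ and $G_0-G_k\le hG_0$. Consequently,
$$G_k-q\ge\tfrac34G_0,\qquad1-G_k\ge8G_0,\qquad G_0-q\ge\tfrac89G_0.$$
The KL divergence between the two feedback laws is at most their $\chi^2$ divergence, which is
$$\frac{(G_0-G_k)^2}{G_k-q}+\frac{(G_0-G_k)^2}{1-G_k}\le\Big(\frac43+\frac18\Big)h^2G_0\le2h^2(G_0-q).$$
The factor $G_0-q$ is the probability of a disclosure on instance $0$. The chain rule therefore gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le2h^2m_k$. By Pinsker's inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P_k)\le h\sqrt{m_k}$. Substituting into (6) and applying Jensen's inequality gives $\min_kw_k\le1/n+h\sqrt{m/n}$. ∎
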